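# A Lee–Yang Theorem for Determinants from Shuffled Cholesky Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Cholesky decomposition that is stopped after $n$ steps on shuffled data has computed the logarithm of a uniformly random principal minor. We study the law of this quantity for arbitrary positive definite matrices. Our main result is a Lee–Yang theorem: if the condition number is at most $\kappa$, the sum of the $s$-th powers of all $n\times n$ principal minors has no complex zero with $|s|<c/(\sqrt\kappa\log\kappa)$. This radius depends neither on $n$ nor on the size of the matrix, and it is optimal up to the constant. An analogue holds for kernel matrices with independent inputs. We obtain bounds on all cumulants and a Gaussian approximation of both tails with small relative error. We also find the largest possible variance exactly, which proves a conjecture of Schwarze, Chodrow and Porter. More generally, we give a zero-freeness criterion for functions of independent variables that does not require summable interactions.

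**Keywords:** Cholesky Decomposition, Principal Minors, Kernel Methods, Lee–Yang Zeros

## 1. Introduction

The log-determinant of a kernel matrix is one of the expensive ingredients of Gaussian process inference. Bartels et al. (2021) estimate it by stopping the Cholesky decomposition early. They treat the logarithms of the pivots as bounded addends with decreasing conditional means, and obtain a one-sided Hoeffding bound for i.i.d. inputs. They suggest that shuffling the data can replace independence, and they ask for less conservative probabilistic bounds. Both matters lead to one question: what is the distribution of the number that a stopped Cholesky decomposition has computed?

For a sum of bounded *independent* addends, the classical answer rests on one fact. The moment generating function has no zeros in a complex disc whose radius does not depend on the number of addends. The Berry–Esseen bound, Bernstein's inequality and Cramér's tail approximation all follow. Pivots are not independent, since each of them depends on all earlier datapoints. We show that **the zero-free disc exists nevertheless**, and we determine its radius up to a constant factor. No sparsity, decay or randomness of the matrix entries is assumed.

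The radius depends on the largest eigenvalue, which is large for many kernel matrices. However, the first steps of the decomposition remove the large eigenvalues. Conditionally on these steps, our theorem applies to every bounded kernel and every input distribution.

Two further results concern shuffled data. Diagonal matrices maximize the variance exactly, and the stopping rule of Bartels et al. is valid for **every positive definite matrix** after a shuffle.

## 2. Problem Setup, Related Work and Background

### 2.1 Problem setup

Let $A$ be a real positive definite $N\times N$ matrix, and let $A_S$ be its principal submatrix on the index set $S$. We consider two models.

In the **shuffled model**, $A$ is fixed and its indices are processed in uniformly random order. If $S_n$ contains the first $n$ of them, we set $D_n:=\log\det A_{S_n}$. Then
$$\mathbb E\,e^{sD_n}=\binom Nn^{-1}\sum_{|S|=n}(\det A_S)^s ,\qquad s\in\mathbb C. \tag{1}$$
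For $\kappa>1$, let $R(\kappa)$ be the largest radius such that (1) has no zero in $|s|<R(\kappa)$, for all $N$, all $n$ and all $A$ of condition number at most $\kappa$.

In the **independent model**, $A_{ij}=k(x_i,x_j)+\sigma^2\mathbf 1_{\{i=j\}}$ for independent inputs $x_1,\dots,x_N$, and $D_n$ is the log-determinant of the leading $n\times n$ block. We assume $k(x,x')=\langle\phi(x),\phi(x')\rangle$ with $\phi$ a measurable map into a separable Hilbert space, and $k(x,x)\le\beta\sigma^2$ for some $\beta>0$. Put
$$u_j:=\phi(x_j)/\sigma,\qquad \Lambda:=\Big\|\sum_{j=1}^N\mathbb E\,u_ju_j^\top\Big\| .$$
For i.i.d. inputs, $\Lambda$ is $N/\sigma^2$ times the top eigenvalue of the kernel integral operator.

### 2.2 Related work

Bartels et al. (2023) extend the stopped decomposition to the marginal likelihood, with bounds that hold in expectation. Closest to our shuffled model are Schwarze et al. (2019), who build on Chatterjee and Ledoux (2009). They prove an exponential tail bound and the variance bound $6n(N-n)N^{-1}\log^2\kappa$. Their Conjecture 1 states that diagonal matrices have the largest variance.

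Normal approximations of log-determinants are known for many ensembles built from independent entries or structured columns (Bai and Silverstein, 2004; Hachem et al., 2008; Guédon et al., 2013). Recent quantitative results are due to Zhao (2026) and Liu et al. (2026). A central limit theorem concerns $|s|$ of order $1/\sqrt{\operatorname{Var}D_n}$. Our statement concerns $|s|$ of constant order, where (1) can be exponentially smaller than its typical addend.

The study of zeros of partition functions goes back to Lee and Yang (1952). Their link to normal approximation was developed by Lebowitz et al. (2016), Michelen and Sahasrabudhe (2019), and Eremenko and Fryntov (2021). For principal minors, stability theory locates the zeros in the external fields at $s=1$ (Borcea et al., 2009). Other real exponents are studied by Mariet et al. (2018) and Anari et al. (2019). Here the complex variable is the exponent itself.

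The usual routes to a zero-free region need summable interactions or a spatial mixing condition (Kotecký and Preiss, 1986; Dobrushin and Shlosman, 1987). A general matrix has no spatial structure, and summability already fails for $A=I+H/2$ with $H$ symmetric and orthogonal with entries $\pm N^{-1/2}$. The three-index terms of $\log\det A_S$ then have size $N^{-3/2}$, so those containing a given index have absolute sum of order $\sqrt N$. Operator bounds are used in related problems by Magnen and Rivasseau (2008), for determinants of Gaussian fields, and by Duerinckx and Gloria (2016), for homogenized coefficients.

Our proof combines two existing ideas. Markov chains with complex transition weights were used to prove zero-freeness by Liu et al. (2025). Measuring a function by its values on commuting operators is due to Agler (1990). What we add is a class of operators that the complex chain preserves.

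### 2.3 Cholesky decomposition

The $n$-th step of the decomposition produces $f_n:=D_n-D_{n-1}$, the logarithm of a diagonal entry of a Schur complement. In any order, all $f_n$ lie between $\log\lambda_{\min}(A)$ and $\log\max_iA_{ii}$. We write $L>0$ for an upper bound on the length of this interval. One can take $L=\log\kappa$ in the shuffled model, and we take $L=\log(1+\beta)$ in the independent model.

Exchanging one datapoint changes $D_n$ by at most $L$, because that point can be processed last. Now reveal the inputs, or the elements of $S_n$, or those of its complement, one at a time. Two outcomes of a step can be coupled so that the final samples differ by at most one exchange. Hoeffding's lemma gives
$$\log\mathbb E\,e^{x(D_n-\mathbb ED_n)}\le mL^2x^2/8\qquad(x\in\mathbb R), \tag{2}$$
where $m:=n$ in the independent model and $m:=\min(n,N-n)$ in the shuffled model.

## 3. Shuffled Cholesky Decomposition

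This section explains the idea. Formal statements follow in Section 4, and proofs in Section 5 and the appendices.

Consider independent inputs first. For real $s$, the Gibbs sampler converges to the input law reweighted by $\det(A)^s$. For complex $s$, the same formulas define a sampler with complex transition weights. If its iterates stay bounded, then the normalizing constant $\mathbb E\det(A)^s$ cannot vanish. In the supremum norm, however, a step can expand, because the moduli of the weights sum to more than one.

We therefore replace the inputs by commuting operators. A complex average over one input is a matrix element, between unit vectors, of a slightly non-normal operator. A step of the sampler then costs nothing in norm. Its only price is a defect in positivity, and this defect is erased when the same input is resampled.

The gain comes from the size of the defect. Weights that are perturbed by $\varepsilon$ create a defect of order $\varepsilon^2$. As long as $\varepsilon^2\Lambda\le1/2$, the noise term absorbs all defects together, and the operator-valued log-pivots remain of order $L$. The weights are in turn perturbed by $|s|L$. The argument closes when $|s|L$ is small compared to $(1+\Lambda)^{-1/2}$.

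For the shuffled model, we keep each index independently and then fix the sample size by a contour integral.

## 4. Theoretical Justification

We first treat general functions of independent variables and then specialize to determinants.

### 4.1 Notation

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For an operator $B$, put $\operatorname{Re}B:=(B+B^*)/2$. The symbol $\succeq$ is the positive semidefinite order, and $\Phi$ is the standard normal distribution function.

### 4.2 Problem Setting

Let $x_1,\dots,x_N$ be independent, each with finitely many values, all of positive probability. Let $\mathcal A$ be the algebra of complex functions of $x=(x_1,\dots,x_N)$. Given $F\in\mathcal A$, we want a condition under which $\mathbb E\,e^F\ne0$.

A *representation* is a unital algebra homomorphism $\pi$ from $\mathcal A$ to the operators on a finite-dimensional Hilbert space $\mathcal H$. It need not map real functions to Hermitian operators. Applied entrywise, it maps $d\times d$ matrix-valued functions homomorphically to operators on $\mathcal H\otimes\mathbb C^d$.

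For $0<\varepsilon\le1$, call $\pi$ *$\varepsilon$-admissible* if
$$\operatorname{Re}\pi(V)\succeq-\varepsilon^2\,I\otimes\mathbb EV \tag{$*$}$$
for every function $V$ of a **single** input whose values are positive semidefinite matrices, of any size. Define
$$\|G\|_\varepsilon:=\sup\{\|\pi(G)\|:\ \pi\text{ is }\varepsilon\text{-admissible}\}.$$
Point evaluations are admissible, so this norm dominates the supremum norm. It is submultiplicative, and Appendix B shows that it is finite.

### 4.3 Zero-Free Condition

Write $G_{j,y}$ for the function obtained from $G$ by setting $x_j=y$.

**Theorem 1.** *Suppose that for every $j$ there is a function $F^j$, not depending on $x_j$, such that $\|F_{j,y}-F^j\|_\varepsilon\le\varepsilon/4$ for all $y$. Then $\mathbb E\,e^F\ne0$, and*
$$|\mathbb E[Ge^F]|\le\|G\|_\varepsilon\,|\mathbb E\,e^F|\qquad\text{for all }G\in\mathcal A .$$

The hypothesis is a bounded-differences condition in the norm $\|\cdot\|_\varepsilon$.

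### 4.4 Application to Kernel-Matrix Determinants

**Theorem 2.** *In the independent model, $\mathbb E\exp\big(\sum_ns_nD_n\big)\ne0$ for all complex $s_1,\dots,s_N$ with*
$$\sum_{n=1}^N|s_n|\le\frac1{24\,L\sqrt{1+\Lambda}} .$$

Our main result is the following.

**Theorem 3.** *In the shuffled model, for every $\kappa>1$,*
$$\frac c{\sqrt\kappa\,\log\kappa}\le R(\kappa)\le\frac C{\sqrt\kappa\,\log\kappa}.$$

A zero-free disc controls the whole distribution in terms of the true variance.

**Corollary 4.** *In either model, let $R$ be the radius from Theorem 2 or 3, and suppose $v:=\operatorname{Var}D_n>0$. Put*
$$W:=\frac{D_n-\mathbb ED_n}{\sqrt v},\qquad\Delta:=\frac{cR\sqrt v}{\log(2+mL^2/v)} .$$
*For every $j\ge3$, the $j$-th cumulant of $W$ has modulus at most $j!\,\Delta^{2-j}$. Moreover:*

1. *$\sup_x|\mathbb P(W\le x)-\Phi(x)|\le C/\Delta$.*
2. *$\mathbb P(\pm W\ge x)\le\exp\big(-x^2/(4+2x/\Delta)\big)$ for $x\ge0$.*
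3. *If $\Delta\ge C$ and $0\le x\le c\Delta$, then*
$$\Big|\log\frac{\mathbb P(\pm W\ge x)}{1-\Phi(x)}\Big|\le C\,\frac{1+x^3}\Delta .$$

For fixed $\kappa$, random principal minors are thus asymptotically log-normal whenever $\sqrt v/\log(2m)\to\infty$. If $v$ is of order $m$, then $\Delta$ is of order $\sqrt m$, as for independent addends.

The next statement needs no bound on the largest eigenvalue.

**Corollary 5.** *Let the inputs be i.i.d., $1\le n_0<N$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $n_0\le n<N$, the function $\mathbb E[e^{sD_N}\mid x_1,\dots,x_n]$ has no zero in*
$$|s|\le\frac1{42L}\Big[\frac N{n_0}\Big(1+\beta\log\frac{8n_0}\delta\Big)\Big]^{-1/2}.$$
*On this event, Corollary 4 holds for the conditional law of $D_N$, with this radius and $m=N-n$.*

This describes both tails of the uncertainty that remains at any stopping time $\tau\ge n_0$. We next determine how large the variance can be.

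**Theorem 6.** *In the shuffled model with $N\ge2$,*
$$\operatorname{Var}D_n\le\frac{n(N-n)}{N-1}\cdot\frac{\lfloor N^2/4\rfloor}{N^2}\,L^2 .$$
*Equality holds for the diagonal matrix with $\lfloor N/2\rfloor$ entries $e^L$ and all other entries $1$.*

With $L=\log\kappa$, this proves the conjecture of Schwarze et al. (2019). Finally, we return to the stopping rule.

**Proposition 7.** *In the shuffled model, put $c_\delta:=\frac L2\sqrt{N\log(1/\delta)}$. With probability at least $1-\delta$,*
$$\log\det A\le\frac Nn\,(D_n+c_\delta)\qquad\text{for all }1\le n\le N .$$

The right-hand side is the probabilistic upper bound of Bartels et al. (2021), with this value of $c_\delta$. Their other bounds are deterministic. Their relative-error guarantee therefore holds, after a shuffle, for every fixed matrix $A\succeq\sigma^2I$.

## 5. Extremal Matrices

This section proves the upper bound in Theorem 3. Let $L=\log\kappa$.

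### 5.1 Setup

Let $B$ be an $M\times M$ matrix with spectrum in $[1,\kappa]$. Apply (1) to $B\oplus I_{N-M}$ with $n=N/2$, and let $N\to\infty$. The limit is
$$Z_B(s):=2^{-M}\sum_S(\det B_S)^s .$$
By Hurwitz's theorem, $Z_B$ has no zero in $|s|<R(\kappa)$. The $1\times1$ matrix $B=\kappa$ gives $R(\kappa)\le\pi/L$. This settles bounded $\kappa$, so we assume that $\kappa$ is large.

Let $B$ have eigenvalues $1$ and $\kappa$ with equal multiplicity, and Haar-distributed eigenvectors. Let $\mathcal S$ be the $S$-transform of $\frac12(\delta_1+\delta_\kappa)$. If $|S|/M\to x$, the spectral law of $B_S$ converges to the law with $S$-transform $z\mapsto\mathcal S(xz)$ (Voiculescu, 1991; Nica and Speicher, 1996). A law $\nu$ with compact support in $(0,\infty)$ satisfies $\int\log t\,d\nu=-\int_0^1\log\mathcal S_\nu(-t)\,dt$ (Haagerup and Möller, 2013). Hence $M^{-1}\mathbb E\log\det B_S\to f(x):=-\int_0^x\log\mathcal S(-t)\,dt$. By the definition of $\mathcal S$,
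$$f'(x)=\log\frac{\omega x}{1-x},\qquad\text{where }\omega>0\text{ solves }\ x=\frac12\Big(\frac1{1+\omega}+\frac\kappa{\kappa+\omega}\Big).$$
The convergence is uniform in $x$, since one index contributes at most $L$. The limit $f$ is concave, since expected log-pivots decrease.

As a function of the eigenvector matrix, $\log\det B_S$ is $O_\kappa(\sqrt M)$-Lipschitz in the Frobenius norm. By concentration on $SO(M)$ (Anderson et al., 2010, Section 4.4), it deviates from its mean by $tM$ with probability at most $2e^{-c_\kappa t^2M^2}$. A union bound over the $2^M$ sets gives deterministic matrices $B_M$ with
$$\max_S\big|\log\det(B_M)_S-Mf(|S|/M)\big|=o(M).$$
Stirling's formula now yields, for real $s$,
$$\frac1M\log Z_{B_M}(s)\to\Psi(s):=\max_{0\le x\le1}\big[sf(x)-x\log x-(1-x)\log(1-x)-\log2\big].$$
On $|s|<R(\kappa)$, the left-hand sides are analytic, vanish at $0$, and have real parts bounded above. By Vitali's theorem, $\Psi$ extends analytically to this disc.

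### 5.2 Locating a singularity

Substitute $\omega=\sqrt\kappa\,e^z$, write $x(z)$ for the resulting $x$, and define
$$\lambda(z):=\log\frac{x(z)}{1-x(z)},\qquad s(z):=\frac{\lambda(z)}{L/2+z+\lambda(z)} .$$
For small $z<0$ we have $s(z)>0$, and $x(z)$ is the unique maximizer in $\Psi(s(z))$. Thus $\Psi'(s(z))=f(x(z))$, and differentiation gives
$$\Psi''(s(z))\,s'(z)=\big(L/2+z+\lambda(z)\big)\,x'(z). \tag{3}$$

As $\kappa\to\infty$, locally uniformly in $z\in\mathbb C$,
$$\sqrt\kappa\,\lambda(z)\to-4\sinh z,\qquad\sqrt\kappa\,L\,s(z)\to-8\sinh z .$$
For large $\kappa$, therefore, $|s(z)|\le30/(\sqrt\kappa L)$ on $|z|\le2$, and $s'$ has a zero $z_*$ near $i\pi/2$. The equation $s'(z_*)=0$ reads $\lambda'(z_*)(L/2+z_*)=\lambda(z_*)$. Since $\lambda(z_*)\ne0$, we get $x'(z_*)\ne0$.

If $R(\kappa)>30/(\sqrt\kappa L)$, then (3) extends to $|z|<2$. At $z_*$ its left side vanishes and its right side does not. This contradiction proves the upper bound. ∎

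## 6. Conclusion

### 6.1 Summary

The moment generating function of a random log-minor is zero-free in a disc whose optimal radius is of order $1/(\sqrt\kappa\log\kappa)$. Sums of log-pivots therefore obey the classical tail approximations for independent addends, up to a logarithmic factor when the variance is small. Diagonal matrices have the largest variance, and a shuffle suffices for the stopped decomposition to be correct.

### 6.2 Future work

We do not know whether Theorem 2 holds with a radius that depends on $\beta$ alone. Corollary 5 achieves this only conditionally, and up to a factor of order $\sqrt{(N/n_0)\log(n_0/\delta)}$. Furthermore, our two-sided bounds are centered at the true mean, and we do not provide an estimator of that mean.

## Appendix A. Background Material

**Method of cumulants** (Saulis and Statulevičius, 1991, Chapter 2). If $W$ has mean $0$, variance $1$ and $j$-th cumulant of modulus at most $j!\,\Delta^{2-j}$ for all $j\ge3$, then items 1–3 of Corollary 4 hold.

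**Borel–Carathéodory inequality.** If $g$ is analytic on $|s|<R$, with $g(0)=0$ and $\operatorname{Re}g\le M$, then $|g(s)|\le2M|s|/(R-|s|)$.

**Two-constants theorem.** Let $g$ be entire and $a,b\ge0$. If $|g|\le e^a$ on $|\zeta|\le2$ and $|g|\le e^{-b}$ on $[-2i,2i]$, then $|g(1)|\le e^{a-b/3}$. Here $1/3$ is a lower bound for the harmonic measure of the diameter in the right half-disc, seen from $1$.

**Matrix Laplace transform** (Tropp, 2012). For independent bounded Hermitian random matrices, $\mathbb E\operatorname{tr}\exp(\sum_iY_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb E\,e^{Y_i})$.

**Johnson graph** (Brouwer et al., 1989, Section 9.1). Join two $n$-subsets of $\{1,\dots,N\}$ if they differ by one exchange. The Laplacian of this graph has eigenvalues $d(N-d+1)$ for $0\le d\le\min(n,N-n)$. The eigenspaces with $d\le1$ span the functions $S\mapsto\sum_{i\in S}a_i$.

We also use the elementary Hilbert-space inequality
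$$\operatorname{Re}\langle a,b\rangle\ge-\tfrac14\|a-b\|^2. \tag{4}$$

## Appendix B. Proof of Theorem 1

We first check that $\|\cdot\|_\varepsilon$ is finite. The operator $P=\pi(\mathbf 1_{\{x_j=y\}})$ is idempotent. Applying $(*)$ to this indicator and its complement gives $\|\operatorname{Re}P\|\le2$. Relative to its range and the orthogonal complement, $P=\left(\begin{smallmatrix}I&B\\0&0\end{smallmatrix}\right)$. Hence $\|B\|\le4$ and $\|P\|\le5$. These indicators generate the finite-dimensional algebra $\mathcal A$.

*Proof of Theorem 1.* For complex $|t|\le1$, put $\ell_y:=F_{j,y}-F^j$ and
$$g_y:=\frac{e^{t\ell_y}}{\mathbb E_{y'}e^{t\ell_{y'}}}-1,\qquad K_jG:=\mathbb E_y\big[(1+g_y)\,G_{j,y}\big],$$
where $y$ and $y'$ have the law of $x_j$. We have $\|e^{t\ell_y}-1\|_\varepsilon\le e^{\varepsilon/4}-1\le0.29\,\varepsilon$. So the denominator is invertible, and
$$\|g_y\|_\varepsilon\le\frac{0.58\,\varepsilon}{1-0.29}\le\varepsilon .$$
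By Lemma 8 below, the sweep $\mathcal K_t:=K_1\cdots K_N$ does not increase $\|\cdot\|_\varepsilon$. It is analytic in $t$, fixes constants, and satisfies $\mathbb E[e^{tF}\mathcal K_tG]=\mathbb E[e^{tF}G]$.

At $t=0$ the sweep is the rank-one projection $G\mapsto\mathbb EG$. For small $|t|$, its eigenvalue $1$ is therefore simple, and all other eigenvalues have modulus below $1/2$. For these $t$ and any fixed $x$,
$$(\mathcal K_t^{\,l}G)(x)\to\frac{\mathbb E[Ge^{tF}]}{\mathbb E\,e^{tF}}\qquad(l\to\infty).$$
The left-hand sides are analytic and bounded by $\|G\|_\varepsilon$ on $|t|<1$. By Vitali's theorem they converge there to an analytic function $a(t)$ with $|a|\le\|G\|_\varepsilon$. The identity $\mathbb E[Ge^{tF}]=a(t)\,\mathbb E\,e^{tF}$ extends to the whole disc, and $t\to1$ gives the claimed inequality.

If $G$ is the indicator of one point, then $\mathbb E[Ge^F]\ne0$. Hence $\mathbb E\,e^F\ne0$. ∎

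**Lemma 8 (Complex resampling is a contraction).** *Let $g_y\in\mathcal A$ satisfy $\mathbb E_yg_y=0$ and $\|g_y\|_\varepsilon\le\varepsilon$ for all $y$. Then $\|K_jG\|_\varepsilon\le\|G\|_\varepsilon$.*

*Proof.* Let $\pi$ be admissible on $\mathcal H$. Let $\mathcal H'$ be the space of functions $y\mapsto\psi(y)\in\mathcal H$, with $\|\psi\|^2=\mathbb E_y\|\psi(y)\|^2$. Let $J:\mathcal H\to\mathcal H'$ be the isometry onto the constant functions. Define
$$(\mathcal M(G)\psi)(y):=\pi(G_{j,y})\psi(y),\qquad\Gamma\psi:=\mathbb E_y\big[\pi(g_y)\psi(y)\big].$$
Then $\mathcal M$ is a representation, $\|\Gamma\|\le\varepsilon$ and $\Gamma J=0$. Consequently $T:=I+J\Gamma$ has inverse $I-J\Gamma$, and
$$\pi'(G):=T\mathcal M(G)T^{-1}$$
is a representation. Since $T^{-1}J=J$ and $J^*T=J^*+\Gamma$,
$$J^*\pi'(G)J=(J^*+\Gamma)\mathcal M(G)J=\pi(K_jG).$$
It remains to show that $\pi'$ is admissible.

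*Inputs other than $x_j$.* If $G$ does not depend on $x_j$, then $\mathcal M(G)$ applies $\pi(G)$ at every $y$. It commutes with $J\Gamma$ because $\mathcal A$ is commutative. So $\pi'(G)=\mathcal M(G)$ is a direct sum of copies of $\pi(G)$, and $(*)$ is inherited from $\pi$.

*The input $x_j$.* Let $V=V(x_j)$ be positive semidefinite and $\bar V:=\mathbb EV$. Then $\mathcal M(V)$ is multiplication by $I\otimes V(y)$. For $\psi\in\mathcal H'\otimes\mathbb C^d$, Eq. (4) gives
$$\begin{aligned}\operatorname{Re}\langle\psi,\pi'(V)\psi\rangle&=\operatorname{Re}\big\langle V^{1/2}(\psi+\Gamma^*J^*\psi),\,V^{1/2}(\psi-J\Gamma\psi)\big\rangle\\&\ge-\tfrac14\big\|V^{1/2}\Gamma^*J^*\psi+V^{1/2}J\Gamma\psi\big\|^2 .\end{aligned}$$
The maps $J$ and $\Gamma$ do not act on $\mathbb C^d$, and $(\Gamma^*h)(y)=\pi(g_y)^*h$. Therefore
$$\|V^{1/2}\Gamma^*J^*\psi\|^2\le\varepsilon^2\,\mathbb E_y\|V(y)^{1/2}J^*\psi\|^2=\varepsilon^2\|\bar V^{1/2}J^*\psi\|^2\le\varepsilon^2\|\bar V^{1/2}\psi\|^2,$$
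$$\|V^{1/2}J\Gamma\psi\|^2=\|\bar V^{1/2}\Gamma\psi\|^2\le\varepsilon^2\|\bar V^{1/2}\psi\|^2 .$$
By the triangle inequality, $\operatorname{Re}\langle\psi,\pi'(V)\psi\rangle\ge-\varepsilon^2\langle\psi,\bar V\psi\rangle$, which is $(*)$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 5

*Proof of Theorem 2.* We have $D_n=n\log\sigma^2+\log\det(I+\sum_{i\le n}u_iu_i^\top)$. Suppose first that every $u_j$ takes finitely many values, so that all values lie in a finite-dimensional space. Put $\varepsilon:=(2+2\Lambda)^{-1/2}$ and $F:=\sum_ns_nD_n$. Obtain $F^j$ by replacing $u_j$ with $0$. The matrix determinant lemma and Lemma 9 below give
$$\|F_{j,y}-F^j\|_\varepsilon\le4L\sum_n|s_n|.$$
Theorem 1 applies when $\sum_n|s_n|\le\varepsilon/(16L)$. This is strictly larger than the stated bound, because $16\sqrt2<24$.

In general, replace each $u_j$ by its conditional expectations on finite $\sigma$-algebras increasing to $\sigma(u_j)$. These converge almost surely. By Jensen's inequality, neither $\beta$ nor $\Lambda$ increases. The functions $t\mapsto\mathbb E\,e^{tF}$ converge locally uniformly, and Hurwitz's theorem finishes the proof. ∎

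**Lemma 9 (Bounding operator-valued pivots).** *Let the $u_i$ be independent, finitely valued vectors with $\varepsilon^2\|\sum_i\mathbb E\,u_iu_i^\top\|\le1/2$. Let $H:=I+\sum_{i\in U}u_iu_i^\top$ for an index set $U$, and let $w$ be a fixed vector with $\|w\|^2\le\beta$. Then*
$$\|\log(1+w^\top H^{-1}w)\|_\varepsilon\le4\log(1+\beta).$$

*Proof.* For admissible $\pi$, summing $(*)$ over $i$ gives $\operatorname{Re}\pi(H)\succeq I/2$. Hence $\pi(H^{-1})=\pi(H)^{-1}$ has positive semidefinite real part and norm at most $2$. Its compression $B:=\pi(w^\top H^{-1}w)$ satisfies $\operatorname{Re}B\succeq0$ and $\|B\|\le2\beta$. For $t\ge0$ and every vector $h$,
$$\|(I+tB)h\|^2\ge\|h\|^2+t^2\|Bh\|^2\ge\big((2\beta)^{-2}+t^2\big)\|Bh\|^2 .$$
Applying $\pi$ to the identity $\log(1+q)=\int_0^1q(1+tq)^{-1}dt$ bounds the norm in question by
$$\int_0^1\big((2\beta)^{-2}+t^2\big)^{-1/2}dt=\operatorname{arsinh}(2\beta)\le\log(1+4\beta)\le4\log(1+\beta).\qquad∎$$

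*Proof of Corollary 5.* Let $\Sigma:=\mathbb E\,u_1u_1^\top$ and $Q_n:=(I+\sum_{i\le n}u_iu_i^\top)^{-1}$. Condition on the first $n$ inputs. Up to a constant, $D_N$ is then the log-determinant of the independent model with vectors $Q_n^{1/2}u_j$, $j>n$. Their squared norms are at most $\beta$. Since $Q_n\preceq Q_{n_0}$, their parameter $\Lambda$ is at most $N\|Q_{n_0}^{1/2}\Sigma Q_{n_0}^{1/2}\|$.

Put $X_i:=u_iu_i^\top/\beta$ and $Y:=\sum_{i\le n_0}(\frac12\mathbb EX_i-X_i)$. In finite dimension, $e^{-X_i}\preceq I-X_i/2$ and the matrix Laplace transform bound give $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$. Hence
$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y\le n_0/2 .$$
The function $e^t-1-t$ is nonnegative, and at least $e^t/2$ for $t\ge2$. So $\mathbb P(\lambda_{\max}(Y)>t)\le n_0e^{-t}$ for $t\ge2$. This bound is dimension-free, and it passes to infinite dimension through increasing compressions.

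Take $t=\log(8n_0/\delta)$. With probability at least $1-\delta$,
$$\tfrac12n_0\Sigma\preceq\sum_{i\le n_0}u_iu_i^\top+\beta tI\preceq(1+\beta t)\,Q_{n_0}^{-1}.$$
Then $1+\Lambda\le3(N/n_0)(1+\beta t)$. Apply Theorem 2, noting that $24\sqrt3<42$. ∎

## Appendix D. Proof of the Lower Bound in Theorem 3

By Jacobi's identity $\det A_S=\det A\cdot\det(A^{-1})_{S^c}$, we may assume $1\le n\le N/2$. Scale $A$ so that its spectrum lies in $[1,\kappa]$. Then $A-I$ is the Gram matrix of vectors $w_i$ with $\sum_iw_iw_i^\top\preceq(\kappa-1)I$.

Let the $\xi_i$ be independent Bernoulli variables with mean $p:=n/N$, and let $S:=\{i:\xi_i=1\}$. Put
$$L:=\log\kappa,\qquad\varepsilon:=(2\kappa)^{-1/2},\qquad X:=L^{-1}\log\det A_S,$$
$$\Xi(z,h):=\mathbb E\exp\big(z(X-\mathbb EX)+h(|S|-n)\big).$$
For every $h_0\in\mathbb C$, the value of (1) at $s=z/L$ is a nonzero multiple of
$$\int_{-\pi}^\pi\Xi(z,h_0+i\varphi)\,d\varphi. \tag{5}$$
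We show that this value is nonzero for $|z|\le c\varepsilon$.

*Step 1: local bounds.* The Doob martingale differences of $zX+h|S|$ have the form $(\xi_i-p)b_i$ with $|b_i|\le|z|+|h|$. Since $\log\mathbb E\,e^{b(\xi_i-p)}\le pb^2$ for real $|b|\le1$,
$$|\Xi(z,h)|\le\exp\big(n(|\operatorname{Re}z|+|\operatorname{Re}h|)^2\big)\qquad\text{if }|\operatorname{Re}z|+|\operatorname{Re}h|\le1. \tag{6}$$
Apply Theorem 1 and Lemma 9 with $u_i=\xi_iw_i$. They show that $\Xi\ne0$ when $4|z|+|h|\le\varepsilon/4$. Thus $\Theta:=\log\Xi$ is analytic for $|z|,|h|\le\varepsilon/20$, and it vanishes to second order at the origin.

By (6), the Borel–Carathéodory inequality and Cauchy's estimates, the second derivatives of $\Theta$ are at most $Cn$ and its third derivatives are at most $Cn/\varepsilon$ for $|z|,|h|\le\varepsilon/80$. Moreover $b:=\Theta_{hh}(0,0)=n(1-p)\ge n/2$. We can therefore fix $r=c_1\varepsilon$, with $c_1\le1/160$ absolute, such that
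$$|\Theta_{hh}-b|\le b/10\qquad\text{for }|z|,|h|\le2r .$$

*Step 2: small samples.* Suppose $r\sqrt n\le576$ and $|z|\le r/576$. Put $\tilde X:=(D_n-\mathbb ED_n)/L$. By (2),
$$|\mathbb E\,e^{z\tilde X}-1|\le2\big(\mathbb E\cosh(|z|\tilde X)-1\big)\le2(e^{1/8}-1)<1 .$$
From now on assume $r\sqrt n>576$ and $|z|\le c_2r$, with $c_2$ a sufficiently small absolute constant.

*Step 3: the central arc.* The map $h\mapsto h-\Theta_h(z,h)/b$ is $\frac1{10}$-Lipschitz on $|h|\le2r$, and it moves $0$ by at most $C|z|$. It has a fixed point $h_0$, and $\rho:=|z|+|h_0|\le C|z|$. We use this $h_0$ in (5), and choose $c_2$ so that $\rho\le r/288$. As $\Theta_h(z,h_0)=0$, for real $|\varphi|\le r$,
$$\big|\Theta(z,h_0+i\varphi)-\Theta(z,h_0)+b\varphi^2/2\big|\le b\varphi^2/20 .$$
The integrand divided by $\Xi(z,h_0)$ thus differs from $e^{-b\varphi^2/2}$ by at most $e^{-0.45b\varphi^2}-e^{-b\varphi^2/2}$. Since $br^2\ge1$,
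$$\Big|\int_{-r}^r\Xi(z,h_0+i\varphi)\,d\varphi\Big|\ge(0.68-0.06)\sqrt{2\pi/b}\;|\Xi(z,h_0)|\ge n^{-1/2}e^{-Cn\rho^2}. \tag{7}$$

*Step 4: the outer arcs.* Fix $r\le|\varphi|\le\pi$ and consider
$$g(\zeta):=\Xi\big(\zeta\operatorname{Re}z+i\operatorname{Im}z,\ \zeta\operatorname{Re}h_0+i\operatorname{Im}h_0+i\varphi\big).$$
By (6), $|g|\le e^{4n\rho^2}$ on $|\zeta|\le2$. On $[-2i,2i]$ the two arguments are $iy$ and $i\psi$, with real $|y|\le3\rho$ and $|\psi-\varphi|\le3\rho$. Hence $t:=|\sin(\psi/2)|\ge|\varphi|/4$ and $|y|\le t/24$. Lemma 10 below, with $\eta=r/12$, gives $|g|\le e^{-nr|\varphi|/96}$ there.

The two-constants theorem yields $|g(1)|\le\exp(4n\rho^2-nr|\varphi|/288)$. The outer arcs therefore contribute at most
$$\frac{576}{nr}\exp\big(4n\rho^2-nr^2/288\big).$$
Because $r\sqrt n>576$, this is smaller than the bound in (7) once $c_2$ is small enough. So (5) is nonzero. ∎

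**Lemma 10 (Oscillation of the sample size).** *Let $y,\psi$ be real and $t:=|\sin(\psi/2)|$. If $|y|\le t/24$ and $0<\eta\le\min(t/3,\varepsilon/2)$, then $|\Xi(iy,i\psi)|\le e^{-n\eta t/2}$.*

*Proof.* Draw a set $U$ that contains each index independently with probability $2p$, and keep each of its elements in $S$ with probability $1/2$. Condition on $U$. Functions of $S$ act by multiplication on $L^2(\{0,1\})^{\otimes U}$, with uniform measure.

In one factor, consider the unit vectors $\mathbf 1$ and $\chi(\xi):=e^{-i\psi\xi}$. They satisfy $|\langle\chi,\mathbf 1\rangle|^2=1-t^2$. The Hermitian operator $Z:=(\chi\chi^*-\mathbf 1\mathbf 1^*)/t$ has $Z^2=I$, $\langle\chi,Z\chi\rangle=t$ and $\langle\mathbf 1,Z\mathbf 1\rangle=-t$. For $T:=e^{\eta Z}$ this gives
$$\|T\mathbf 1\|\,\|T^{-1}\chi\|=\cosh2\eta-t\sinh2\eta\le1+3\eta^2-2\eta t\le e^{-\eta t}.$$

Let $\pi_j$ be the representation obtained by conjugating with $T$ in the first $j$ factors. For an orthogonal projection $P$, Eq. (4) gives $\operatorname{Re}(TPT^{-1})\succeq-\sinh^2(\eta)I$. As $2\sinh^2\eta\le\varepsilon^2$, every $\pi_j$ is $\varepsilon$-admissible.

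Write $X=X^j+\xi_j\ell_j$, where $X^j$ and $\ell_j$ do not depend on $\xi_j$. Lemma 9 gives $\|\ell_j\|_\varepsilon\le4$, so
$$\|\pi_j(X)-\pi_{j-1}(X)\|\le4\,\|T\xi_jT^{-1}-\xi_j\|\le4(e^{2\eta}-1)\le12\eta .$$
Since $\pi_0(X)$ is Hermitian, $\|e^{iy\pi_{|U|}(X)}\|\le e^{12\eta|y||U|}$. Therefore
$$\big|\mathbb E[e^{iyX+i\psi|S|}\mid U]\big|=\big|\big\langle(T^{-1}\chi)^{\otimes U},\,e^{iy\pi_{|U|}(X)}(T\mathbf 1)^{\otimes U}\big\rangle\big|\le e^{-|U|\eta t/2}.$$
Averaging over $U$ gives at most $\exp(-2n(1-e^{-\eta t/2}))\le e^{-n\eta t/2}$. ∎

## Appendix E. Proof of Corollary 4

We use the reflection argument of Michelen and Sahasrabudhe (2019), followed by Rogosinski's coefficient bound for typically real functions.

Let $\Psi(s):=\log\mathbb E\,e^{s(D_n-\mathbb ED_n)}$ on $|s|<R$, and $u(x,y):=\operatorname{Re}\Psi(x+iy)$. Then $u(x,y)\le u(x,0)$. By (2) and the Borel–Carathéodory inequality, $|\Psi'|\le M:=CmL^2R$ on $|s|\le3R/4$.

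Fix $0<b\le R/4$. On the rectangle $|x|\le R/2$, $0\le y\le b$, consider the harmonic function
$$u(x,y)-u(x,2b-y)+2Mb\cos\Big(\frac{\pi y}{2b}\Big)\frac{\cosh(\pi x/2b)}{\cosh(\pi R/4b)} .$$
It is nonnegative on the bottom edge and zero on the top edge. It is nonnegative on the sides because $\cos(\pi y/2b)\ge1-y/b$. So it is nonnegative throughout, and its $y$-derivative on the top edge is at most zero. For $|x|\le R/4$ this gives
$$\operatorname{Im}\Psi'(x+ib)\ge-\pi Me^{-\pi R/(8b)} .$$
The right-hand side is at least $-vb$ whenever $b\le\rho:=cR/\log(2+mL^2/v)$, for a small $c$ that also ensures $\rho\le R/4$.

Hence $\Psi'(s)+vs=\sum_{j\ge1}a_js^j$ has real coefficients and nonnegative imaginary part on the upper half-disc of radius $\rho$. The Fourier sine formula and $|\sin j\varphi|\le j\sin\varphi$ on $[0,\pi]$ give $|a_j|\le ja_1\rho^{1-j}$. Here $a_1=2v$, and for $j\ge3$ the $j$-th cumulant of $D_n$ is $(j-1)!\,a_{j-1}$. Its modulus is at most $2v\,j!\,\rho^{2-j}$.

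This is the cumulant bound with $\Delta=\rho\sqrt v/2$. Items 1–3 follow from the method of cumulants. ∎

## Appendix F. Proof of Theorem 6

We prove the bound, with $L=1$, for every real function $F$ on $n$-sets that changes by at most $1$ under an exchange. In the terminology of Alon et al. (1998), we compute the spread constant of the Johnson graph. We may assume $N\ge3$ and $0<n<N$, as the other cases are immediate.

For $i\ne j$, let $g_{ij}:=F(Q\cup\{i\})-F(Q\cup\{j\})$, where $Q$ is a uniform $(n-1)$-set avoiding $i$ and $j$. Let $\sum_{i\in S}a_i$ be the orthogonal projection of $F$ onto linear functions. Taking inner products with $\mathbf 1_{\{i\in S\}}-\mathbf 1_{\{j\in S\}}$ shows that $\mathbb Eg_{ij}=a_i-a_j$.

Let $\alpha$ and $\rho$ be the averages of $(a_i-a_j)^2$ and $\mathbb Eg_{ij}^2$ over pairs $i\ne j$. The Dirichlet forms of the projection and of $F$ are $n(N-n)\alpha/2$ and $n(N-n)\rho/2$. The linear part has eigenvalue $N$, and all higher eigenvalues are at least $2(N-1)$. Therefore
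$$\operatorname{Var}F\le\frac{n(N-n)}{2N}\big[(1-\gamma)\alpha+\gamma\rho\big],\qquad\gamma:=\frac N{2(N-1)} .$$
It suffices to bound the bracket by
$$\rho_*:=\frac{2\lfloor N^2/4\rfloor}{N(N-1)}\ge\frac12+\frac1{2N}.$$

*Choosing a cut.* Since $|a_i-a_j|\le1$, a translate of $a$ lies in $[0,1]^N$. The linear form $b\mapsto\operatorname{avg}_{i\ne j}(a_i-a_j)(b_i-b_j)$ equals $\alpha$ there. It is thus at least $\alpha$ at the indicator of some set $U$. We can take $U$ nonempty and proper: this is forced if $\alpha>0$, and the form vanishes if $\alpha=0$.

Let $w$ be the fraction of pairs separated by $U$, so that $2/N\le w\le\rho_*$. Let $\mu$ and $\rho_1$ be the averages of $\mathbb Eg_{ij}$ and $\mathbb Eg_{ij}^2$ over $i\in U$, $j\notin U$. Let $\rho_0$ be the average of $\mathbb Eg_{ij}^2$ over unseparated pairs. Then
$$\alpha\le w\mu,\qquad\rho=w\rho_1+(1-w)\rho_0 .$$

*Triangles.* Fix distinct $i,j,l$. Group the sets that meet $\{i,j,l\}$ in one or two elements by their part outside $\{i,j,l\}$. Each group is a triangle with one edge for each of the three exchanges. Every edge that exchanges two of these indices lies in exactly one such triangle. A uniform triangle therefore couples the three differences so that $g_{ij}=g_{il}-g_{jl}$.

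Choose a uniform ordered unseparated pair $(i,j)$, a uniform $l$ on the other side of the cut, and a uniform triangle. Put $(x,y):=(g_{il},g_{jl})$ if $i\in U$, and its negative otherwise. Then
$$\mathbb Ex=\mathbb Ey=\mu,\qquad\mathbb Ex^2=\mathbb Ey^2=\rho_1,\qquad\mathbb E(x-y)^2=\rho_0 .$$
The bracket is consequently at most $\mathbb EH(x,y)$, where
$$H(x,y):=(1-\gamma)w\,\frac{x+y}2+\gamma w\,\frac{x^2+y^2}2+\gamma(1-w)(x-y)^2 .$$

The point $(x,y)$ lies in the hexagon $|x|,|y|,|x-y|\le1$, whose vertices are $\pm(1,1)$, $\pm(1,0)$ and $\pm(0,1)$. The function $H$ is convex, and the negative vertices give smaller values than the positive ones. Finally,
$$H(1,1)=w\le\rho_*,\qquad H(1,0)=H(0,1)=\frac12+\frac{1-w}{2(N-1)}\le\frac12+\frac1{2N}\le\rho_* .$$
This proves the bound. For the stated diagonal matrix, $D_n/L$ is hypergeometric and its variance gives equality. ∎

## Appendix G. Proof of Proposition 7

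As is customary for sampling without replacement (Serfling, 1974), we reverse time. Given $S_N,\dots,S_{j+1}$, the set $S_j$ arises by deleting a uniform element $i$, and $D_j=D_{j+1}+\log(A_{S_{j+1}}^{-1})_{ii}$. So $D_j$ ranges over an interval of length at most $L$. Hadamard's inequality for the inverse gives $\mathbb E[D_j\mid S_{j+1}]\ge\frac j{j+1}D_{j+1}$. By telescoping,
$$\frac{D_N}N-\frac{D_n}n\le M_n:=\sum_{j=n}^{N-1}\frac{\mathbb E[D_j\mid S_{j+1}]-D_j}j .$$

By Hoeffding's lemma, $\exp\big(\lambda M_n-\frac{\lambda^2L^2}8\sum_{j=n}^{N-1}j^{-2}\big)$ is a supermartingale as $n$ decreases. Also $j^{-2}\le2\big(\frac1j-\frac1{j+1}\big)$. Ville's inequality shows that, for fixed $\lambda>0$, with probability at least $1-\delta$,
$$M_n\le\frac{\log(1/\delta)}\lambda+\frac{\lambda L^2}4\Big(\frac1n-\frac1N\Big)\qquad\text{for all }n .$$
For $\lambda=4c_\delta/L^2$, the right-hand side equals $c_\delta/n$. ∎
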